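# More Erasures Can Help: The Characteristic Time of Best Arm Identification with Arm Erasures

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learner sends arm selections over a channel with erasure probability ε and receives no erasure feedback. After an erasure, the agent repeats its previous arm. We ask whether a worse channel always makes best arm identification slower, as measured by the optimal coefficient of log(1/δ) in the expected stopping time at error probability δ. It does not. For two Gaussian arms with gap Δ, this coefficient equals its erasure-free value 8/Δ² if and only if ε ≤ exp(−Δ²/8). It is strictly larger above this threshold, but returns to 8/Δ² as ε → 1, at a rate that we determine exactly. For K arms, we show that a nearly dead channel costs at most a factor of 2 on every instance. This factor is the best possible: when all gaps equal Δ, the coefficient converges to exactly 4K/Δ². The upper bounds come from a feedback rule that tests the direction in which the rewards move. The lower bounds alter the instance and the erasure pattern together.**

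## I. Introduction

In fixed-confidence best arm identification (BAI), a learner samples the arms of a bandit until it can name the arm of largest mean with error probability at most δ. When selections are executed faithfully, the optimal expected stopping time grows as $T^\star(\boldsymbol\mu)\log(1/\delta)$, where the *characteristic time* $T^\star(\boldsymbol\mu)$ is an explicit function of the means [2]. This paper studies what happens to that constant when selections can be lost.

### A. Motivation and Problem Setup

We use the second of the two models of Reddy, Karthik, and Tan [1]. Each selection is erased with a known probability ε, in which case the agent keeps its previous arm. The learner sees the rewards, but not the erasures or the pulled arms. Let $T_\varepsilon(\boldsymbol\mu)$ denote the characteristic time in this model.

The algorithm of [1] repeats each selection until it has very probably arrived, and discards the rewards collected meanwhile. The coefficient of $\log(1/\delta)$ in its high-probability guarantee is at least $K/\log(1/\varepsilon)$, which increases to infinity with ε. *Must $T_\varepsilon$ itself increase with ε?* The usual proof that a better channel is more useful lets the sender simulate the worse one. That proof fails here: to imitate an erasure, the learner must send the arm that the agent currently holds, and it does not know that arm.

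### B. Analytical Challenges and Contributions

The pulled arm is a controlled hidden Markov chain. A wrong instance can therefore explain the rewards through an atypical erasure pattern, and the divergence between two instances does not decompose over arms. We prove the following.

1. **An exact threshold** (Theorem 5). For two arms, $T_\varepsilon=T^\star$ if and only if $\varepsilon\le e^{-\Delta^2/8}$.
2. **Non-monotonicity** (Theorem 5). For two arms, as $\varepsilon\to1$,
$$\frac1{T_\varepsilon}=\frac{\Delta^2}{8}-\Big(\frac12+o(1)\Big)(1-\varepsilon)\log\frac1{1-\varepsilon}.$$
Thus every channel above the threshold is strictly outperformed by all sufficiently worse channels.
3. **A sharp factor of 2** (Theorem 8). On every instance, $\limsup_{\varepsilon\to1}T_\varepsilon\le2T^\star$. With equal gaps, $T_\varepsilon\to4K/\Delta^2$, so the factor 2 cannot be reduced.

The upper bounds use the rewards that repetition discards. While an arm is being transmitted, the mean reward can change only to that arm's mean, however late the transmission arrives.

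### C. Related Works

The erasure model originates in the work of Hanna et al. on regret [3], [4]. Karakas et al. [5] showed that erasure feedback does not improve the worst-case order of the regret, up to logarithmic factors. The closest work is [1], which leaves open both a lower bound for the present model and its asymptotics as $\delta\to0$. BAI over memoryless command channels is studied in [6], where channel-independent guarantees come from zero-error codes and a decoding agent. The erasure channel has no zero-error capacity, and our agent does not decode. In the imprecise sampling models of [7], [8], the learner observes the pulled arm.

We borrow several standard ideas. Estimating an instance and then verifying it goes back to Chernoff [10]; see also [11]. Our certificates are logarithms of e-variables [12], and one of them uses a likelihood ratio in the style of [13]. Relay feedback is a classical tool of system identification [14], and our stability proof is a drift argument as in [15]. The noise estimate in Lemma 1 is akin to the selection-bias bound of [16].

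## II. Preliminaries

Logarithms are natural, $h$ is the binary entropy, and $\varphi$ is the standard normal density. Put $p=1-\varepsilon$ and $c=\log(1/\varepsilon)$. The true instance satisfies $\mu_1>\mu_2\ge\dots\ge\mu_K$, with gaps $\Delta_j=\mu_1-\mu_j$. Let
$$\mathrm{Alt}=\{\boldsymbol\lambda\in\mathbb R^K:\lambda_j\ge\lambda_1\text{ for some }j\ne1\}.$$

The *pattern* $\omega=(B_0,E_1,E_2,\dots)$ consists of a uniformly random initial arm and independent Bernoulli$(p)$ variables. Time $t$ is a *success* if $E_t=1$. At time $t$ the learner transmits $A_t$. The agent pulls $B_t=A_t$ at a success and $B_t=B_{t-1}$ otherwise. The reward is $X_t=\mu_{B_t}+Z_t$, with independent standard normal $Z_t$. We write $\mathcal F_t$ for the learner's information after time $t$, and $\mathbb P_{\boldsymbol\lambda,b}$ for the law under instance $\boldsymbol\lambda$ given $B_0=b$.

Given the learner's random seed, the rewards determine the transmissions. The density of the first $n$ rewards is therefore
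$$f_{\boldsymbol\lambda}=\sum_\omega P(\omega)f_{\boldsymbol\lambda,\omega},\qquad f_{\boldsymbol\lambda,\omega}(x)=\prod_{t\le n}\varphi(x_t-\lambda_{B_t}),$$
where the sum is over patterns of length $n$.

Let $\Pi(\delta)$ contain the policies that, on every instance with a unique best arm, stop almost surely and err with probability at most δ. With τ the stopping time, define
$$T_\varepsilon(\boldsymbol\mu)=\limsup_{\delta\to0}\ \inf_{\pi\in\Pi(\delta)}\frac{\mathbb E_{\boldsymbol\mu}[\tau]}{\log(1/\delta)}.$$
All our lower bounds also hold with $\liminf$. All our upper bounds are attained by policies that do not know $\boldsymbol\mu$.

Put $H_j=2/\Delta_j^2$ and $\ell_\delta=\log(1/(2.4\delta))$, with δ small. Without erasures, $\mathbb E[\tau]\ge T^\star\ell_\delta$, where [2]
$$T^\star=\min\Big\{\sum_an_a:\ n_a>0,\ \frac1{n_1}+\frac1{n_j}\le\frac1{H_j}\ \ \forall j\ne1\Big\}.\tag{1}$$
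A perfect channel can simulate erasures, so this bound holds in our model too. In particular, $T_\varepsilon\ge T^\star$.

### A. Changing the Erasure Pattern

In every lower bound, we fix $\pi\in\Pi(\delta)$ with $\bar n=\mathbb E_{\boldsymbol\mu}[\tau]<\infty$ and put $\gamma=\ell_\delta/\bar n$. The change-of-measure inequality [9] gives
$$\ell_\delta\le\mathbb E_{\boldsymbol\mu}\log\frac{f_{\boldsymbol\mu}(X_{1:\tau})}{f_{\boldsymbol\lambda}(X_{1:\tau})}\qquad\forall\boldsymbol\lambda\in\mathrm{Alt}.\tag{2}$$
Ties are allowed in (2). Indeed, the probability of outputting arm 1 by any fixed time is continuous in $\boldsymbol\lambda$, so it is at most δ throughout Alt.

**Lemma 1:** Let $\omega'$ be a pattern of length τ, chosen as any function of the whole run. Let $N'$ be its number of successes, and let $B'_t$ be the arms it produces from the same transmissions. For $\boldsymbol\lambda\in\mathrm{Alt}$, put $g_t=\mu_{B_t}-\lambda_{B'_t}$ and
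$$Q=\tfrac12\,\mathbb E\sum_{t\le\tau}g_t^2,\qquad L=\log K+c\bar n+\mathbb E[N']\log(1/p).$$
Then $\sqrt{\ell_\delta}\le\sqrt Q+\sqrt L$.

*Proof:* Given ω, the ratio $f_{\boldsymbol\mu}/f_{\boldsymbol\mu,\omega}$ is a nonnegative martingale of mean one. Its expected logarithm at τ is thus at most zero. Also, $f_{\boldsymbol\lambda}\ge P(\omega')f_{\boldsymbol\lambda,\omega'}$ and $\mathbb E[-\log P(\omega')]\le L$. Hence (2) gives
$$\ell_\delta\le L+\mathbb E\log\frac{f_{\boldsymbol\mu,\omega}}{f_{\boldsymbol\lambda,\omega'}}=L+Q+\mathbb E\sum_{t\le\tau}g_tZ_t.$$

Fix $\theta>0$. With a deterministic pattern in place of $\omega'$, the process $\exp\sum_{s\le t}(\theta g_sZ_s-\theta^2g_s^2/2)$ is a martingale of mean one. So is its mixture over patterns with weights $P(\cdot)$. Stop the mixture at τ, keep only the term $\omega'$, and apply Jensen's inequality. This gives $\theta\,\mathbb E\sum g_tZ_t\le\theta^2Q+L$. Optimising over θ yields $\mathbb E\sum g_tZ_t\le2\sqrt{QL}$. ∎

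### B. Certificates

A *certificate* for arm $a$ is an $n$-step transmission rule together with a statistic $F$ of its rewards. We require $\mathbb E_{\boldsymbol\lambda,b}[e^F]\le1$ for all $b$ and all $\boldsymbol\lambda$ in which $a$ is not the unique best arm. Its *rate* at $\boldsymbol\mu$ is $\min_b\mathbb E_{\boldsymbol\mu,b}[F]/n$. Let $\Gamma_\varepsilon(\boldsymbol\mu)$ be the supremum of all rates. Bounded statistics give the same supremum: replace $F$ by $\log(\eta+(1-\eta)e^{\min\{F,1/\eta\}})$ and let $\eta\to0$.

If an event $G$ has probability at most α throughout Alt, then $\mathbf 1_G\log(1/\alpha)-\log2$ is a certificate for arm 1. Hence, for experiments of lengths $n\to\infty$,
$$\min_b\mathbb P_{\boldsymbol\mu,b}(G_n)\to1\ \text{ and }\sup_{\boldsymbol\lambda\in\mathrm{Alt},\,b}\mathbb P_{\boldsymbol\lambda,b}(G_n)\le e^{-nR+o(n)}\quad\Longrightarrow\quad\Gamma_\varepsilon\ge R.\tag{3}$$
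In particular, $\Gamma_\varepsilon>0$. To see this, send each arm in one long block, average the second half of each block, and test whether arm 1 leads by $\Delta_2/2$.

**Lemma 2:** There are policies $\pi_\delta\in\Pi(\delta)$, depending only on $K,\varepsilon,\delta$, such that $\limsup_{\delta\to0}\mathbb E_{\boldsymbol\mu}[\tau]/\log(1/\delta)\le1/\Gamma_\varepsilon(\boldsymbol\mu)$ on every instance with a unique best arm.

*Proof:* By Pinsker's inequality, the rate of a bounded certificate is $\|F\|_\infty$-Lipschitz in $\boldsymbol\mu$ for the maximum norm. By the Lindelöf property, some sequence $C_1,C_2,\dots$ of bounded certificates has rates with pointwise supremum $\Gamma_\varepsilon$. Take $C_1$ to be the one-step certificate $F=0$.

Each arm has a score, initially zero. Stage $k$ proceeds as follows.

- Send each arm $k$ times in a row, and let $\hat{\boldsymbol\mu}$ be the block averages.
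- Among those of $C_1,\dots,C_k$ with $n\le k$ and $\|F\|_\infty\le k^{1/8}$, choose one of largest rate at $\hat{\boldsymbol\mu}$.
- Run it $\lfloor k^2/n\rfloor$ times, adding each value of $F$ to the score of the arm it certifies.
- If some score is at least $\log(K/\delta)$, stop and output that arm.

The exponential of a suboptimal arm's score is a supermartingale. Ville's inequality and a union bound show that the error probability is at most δ.

Fix $0<R<R'<\Gamma_\varepsilon(\boldsymbol\mu)$. Except with probability $e^{-\Omega(\sqrt k)}$, we have $\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_\infty\le k^{-1/4}$. For large $k$, the chosen certificate then has rate at least $R'$ at $\boldsymbol\mu$. By Jensen's inequality, it must certify the best arm. By Azuma's inequality, stage $k$ therefore adds at least $Rk^2$ to that arm's score, except with probability $e^{-\Omega(\sqrt k)}$.

The last exceptional stage $k_0$ has finite moments of all orders, and stage $k$ subtracts at most $k^3$. After $k$ stages, the best arm's score is at least $Rk^3/3-O(k_0^4)$, and the elapsed time is at most $k^3/3+O(k^2)$. Thus $\mathbb E[\tau]$ is finite and at most $(1+o(1))\log(1/\delta)/R$. ∎

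## III. Two Arms

Let $K=2$, $\Delta=\Delta_2$, $d=\Delta/2$, and $m=(\mu_1+\mu_2)/2$. Then $T^\star=8/\Delta^2$. Call $t$ a *waiting time* if $A_t\ne B_{t-1}$. Let $W$ count the waiting times up to τ, and put $w=\mathbb E[W]/\bar n$.

A learner that rarely waits has difficulty excluding an agent that is always one switch behind. A learner that often waits is uncertain about the pulled arm. The next result quantifies both losses.

**Proposition 3:** There is $\kappa>0$, depending only on Δ, for which the following hold.

1) If $w\le1/2$, then, with $o(1)\to0$ uniformly over policies as $\delta\to0$,
$$\sqrt\gamma\le\Delta\sqrt{w(1-w)/2}+\sqrt{c+3pw\log(1/p)}+o(1).\tag{4}$$

2) We have $\gamma\le\Delta^2/8-\iota$ for a number $\iota>0$ satisfying
$$\iota\ge\kappa p\varepsilon w\qquad\text{and}\qquad\iota\ge pw\log\frac{\kappa\varepsilon w}{\iota}-\frac{p}{e\varepsilon}.\tag{5}$$

*Proof:* 1) Set $B'_t=3-A_{t+1}$ for $0\le t<\tau$, and $B'_\tau=B'_{\tau-1}$. This path is admissible, meaning that $B'_t\in\{B'_{t-1},A_t\}$. Call $t\ge1$ *good* if $B'_t=3-B_t$. At most $W+1$ times are not good.

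On each maximal interval where $B$ is constant, overwrite $B'$ with $3-B$ between the first and last good times. This only removes changes of arm, so the path remains admissible. No good time is lost, and $B'$ now changes at most three times per interval. Let $\omega'$ have successes exactly at these changes. The expected number of changes of $B$ is $pw\bar n$, so $\mathbb E[N']\le3(pw\bar n+1)$.

Take $\boldsymbol\lambda=(m-x,m+x)$ with $x=d(1-2w)$. Then $|g_t|=d-x$ at good times and $|g_t|=d+x$ otherwise. Hence
$$Q/\bar n\le\tfrac12\big[(1-w)(d-x)^2+w(d+x)^2\big]+O(1/\bar n)=\tfrac12\Delta^2w(1-w)+O(1/\bar n).$$
Since $\bar n\ge T^\star\ell_\delta\to\infty$, Lemma 1 gives (4).

2) Let $J(r)$ be the mutual information between an arm drawn with probabilities $(r,1-r)$ and its reward. This function is concave and symmetric, so $J(r)\ge\kappa r(1-r)$ with $\kappa=2J(1/2)$. Put
$$q_t=\mathbb P(B_{t-1}\ne A_t\mid\mathcal F_{t-1}),\qquad r_t=\mathbb P(B_t\ne A_t\mid\mathcal F_{t-1})=\varepsilon q_t.$$
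The divergence of the conditional law of $X_t$ from $\mathcal N(m,1)$ is $\Delta^2/8-J(r_t)$. Applying (2) with $\boldsymbol\lambda=(m,m)$ gives $\gamma\le\Delta^2/8-\iota$, where $\bar n\iota=\mathbb E\sum_{t\le\tau}J(r_t)$. The first bound in (5) follows from $1-r_t\ge p$ and $\mathbb E\sum_{t\le\tau} r_t=\varepsilon w\bar n$.

Let $h_t$ be the entropy of the posterior of $B_t$ given $\mathcal F_t$. Then $J(r_t)=h(r_t)-\mathbb E[h_t\mid\mathcal F_{t-1}]$, $h_{t-1}=h(q_t)$, and $h_\tau\le\log2=h_0$. Telescoping and the concavity of $h$ give
$$\bar n\iota\ge\mathbb E\sum_{t\le\tau}\big[h(r_t)-h(q_t)\big]\ge\frac p\varepsilon\,\mathbb E\sum_{t\le\tau}r_t\log\frac{r_t}{1-r_t}.$$
Now $r\log\frac r{1-r}\ge r\log\frac{r}{r(1-r)}-\frac1e$ and $\mathbb E\sum r_t(1-r_t)\le\bar n\iota/\kappa$. The log-sum inequality gives the second bound in (5). ∎

### A. The Relay Experiment

We define the experiment for general $K$, since Section IV also uses it. Put $m_j=(\mu_1+\mu_j)/2$ and $d_j=\Delta_j/2$. By Lemma 2, experiments may be tuned to $\boldsymbol\mu$.

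> **Algorithm 1** RELAY$(j,n)$
>
> **Initialisation:** $S_0=0$
> **for** $t=1,\dots,n$ **do**
> &emsp;Transmit arm 1 if $S_{t-1}<0$, and arm $j$ otherwise.
> &emsp;Set $Y_t=X_t-m_j$ and $S_t=S_{t-1}+Y_t$.
> **end for**

If arm 1 is better than arm $j$, every switch between them pushes $S_t$ towards zero. If the order is reversed, every such switch pushes it away.

**Lemma 4:** The following hold for RELAY$(j,n)$.

1) Under $\boldsymbol\mu$, there is $\theta>0$ such that $\mathbb E[e^{\theta|S_t|}]$ is bounded uniformly in $t$, $n$, and the initial arm.

2) Suppose $\lambda_j\ge\lambda_1$. Fix any rewards and any pattern, with arms $B'_t$, and put $v_t=\lambda_{B'_t}-m_j$. If $1\le s\le n$ and $B'_s\in\{1,j\}$, then
$$\sum_{t=s}^nv_tY_t\le v_nS_n-v_sS_{s-1}.\tag{6}$$

*Proof:* 1) Let $y_t=\mu_{B_t}-m_j$. Let $u_t=1$ if $A_t=1$, and $u_t=-1$ otherwise. Put $U_t=S_t+(\varepsilon/p)y_t$. Its increment is $(y_t-\varepsilon y_{t-1})/p+Z_t$. Given the full past, this has mean $d_ju_t$ and is sub-Gaussian with some fixed variance proxy $\sigma^2$. Since $U_t-S_t$ is bounded, $u_t=-\operatorname{sign}U_{t-1}$ whenever $|U_{t-1}|$ is large. With $\theta=d_j/\sigma^2$, it follows that
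$$\mathbb E[\cosh\theta U_t\mid\text{past}]\le e^{\theta d_j/2}\cosh\theta(U_{t-1}+d_ju_t)\le e^{-\theta d_j/4}\cosh\theta U_{t-1}+C$$
for a constant $C$. Iterating proves the claim.

2) By summation by parts, the right side of (6) minus the left side equals $\sum_{t=s+1}^n(v_t-v_{t-1})S_{t-1}$. If $S_{t-1}<0$, the only possible change is from $j$ to 1, so $v_t\le v_{t-1}$. Otherwise $v_t\ge v_{t-1}$. Every term is thus nonnegative. ∎

### B. Performance Characterisation

**Theorem 5:** Let $K=2$.

1) $T_\varepsilon=8/\Delta^2$ if $\varepsilon\le e^{-\Delta^2/8}$, and $T_\varepsilon>8/\Delta^2$ otherwise.

2) For every ε, we have $1/T_\varepsilon\ge\Delta^2/8-h(\varepsilon)/(2\varepsilon)$. For fixed Δ, as $\varepsilon\to1$,
$$1/T_\varepsilon=\Delta^2/8-(1/2+o(1))\,p\log(1/p).$$

*Proof of 1):* Suppose $c<\Delta^2/8$. By (4), there is $w_0>0$ such that γ stays a fixed amount below $\Delta^2/8$ whenever $w\le w_0$ and δ is small. If $w>w_0$, then $\gamma\le\Delta^2/8-\kappa p\varepsilon w_0$ by (5). Hence $T_\varepsilon>8/\Delta^2$.

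Suppose $c\ge\Delta^2/8$. Send arm 1 for $n/2$ steps and then arm 2 for $n/2$ steps. Let
$$G_n=\Big\{\Big|\sum_{s\le t}(X_s-\mu_{A_s})\Big|\le n^{2/3}\ \ \forall t\le n\Big\}.$$
The two delays have geometric tails, so Kolmogorov's inequality gives $\mathbb P_{\boldsymbol\mu,b}(G_n)\to1$.

Take $\boldsymbol\lambda\in\mathrm{Alt}$, and let $\bar\lambda_1\le\bar\lambda_2$ be its coordinates clipped to $[\mu_2,\mu_1]$. Suppose the agent pulls the other arm for exactly the first $l_a$ steps of block $a$, for $a=1,2$. This has probability at most $e^{-c(l_1+l_2)}$ and divides time into at most four segments.

On a segment of length $l$ with transmitted arm $a$ and pulled arm $a'$, the event $G_n$ forces $|\sum(X_s-\mu_a)|\le2n^{2/3}$. The probability of this is at most $\exp(-l(\mu_a-\bar\lambda_{a'})^2/2+2\Delta n^{2/3})$. The segments are conditionally independent, so $\mathbb P_{\boldsymbol\lambda,b}(G_n)\le e^{-\min\Psi+O(n^{2/3})}$ uniformly over Alt, where
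$$\Psi(l_1,l_2)=\sum_{a=1}^2\Big[cl_a+\frac{l_a}2(\mu_a-\bar\lambda_{3-a})^2+\frac{n/2-l_a}{2}(\mu_a-\bar\lambda_a)^2\Big].$$

This function is affine on $[0,n/2]^2$. At $(n/2,n/2)$ it is at least $cn$. At each other corner it has the form $\frac n4[(\mu_1-x)^2+(x'-\mu_2)^2]$ with $x\le x'$, which is at least $n\Delta^2/8$. Now (3) and Lemma 2 give $T_\varepsilon\le8/\Delta^2$.

*Proof of 2):* Run RELAY$(2,n)$ and let $f_0=\prod_t\varphi(X_t-m)$. By (6) with $s=1$, every $\boldsymbol\lambda\in\mathrm{Alt}$ and every pattern $\omega'$ satisfy
$$\log\frac{f_{\boldsymbol\lambda,\omega'}}{f_0}=\sum_t\Big(v_tY_t-\frac{v_t^2}2\Big)\le v_nS_n-\frac{v_n^2}2\le\frac{S_n^2}2.$$
Hence $F=\log(f_{\boldsymbol\mu}/f_0)-S_n^2/2$ is a certificate, because $\mathbb E_{\boldsymbol\lambda,b}[e^F]\le\int f_{\boldsymbol\mu}=1$.

To bound its rate, keep in $f_{\boldsymbol\mu}$ only the patterns that agree with the true one at time 0 and at all waiting times. These all produce the true arms. With $W$ now counting waiting times up to $n$, Lemma 4 gives
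$$\mathbb E_{\boldsymbol\mu,b}[F]\ge n\Delta^2/8-h(\varepsilon)\,\mathbb E[W]-O(1).$$
Next, $|S_t|\ge-u_tS_t=|S_{t-1}|-u_tY_t$. Summing and taking expectations,
$$d\,(n-2\varepsilon\,\mathbb E[W])=\mathbb E\sum_tu_tY_t\ge-\mathbb E|S_n|=-O(1).$$
Thus $\mathbb E[W]\le n/(2\varepsilon)+O(1)$ and $\Gamma_\varepsilon\ge\Delta^2/8-h(\varepsilon)/(2\varepsilon)$. Since $h(\varepsilon)\sim p\log(1/p)$, Lemma 2 proves one direction.

For the other, fix $\eta\in(0,1/2)$, take $p$ small, and then take δ small. If $w\le1/2-\eta$, then (4) gives $\gamma\le\Delta^2/8-\Delta^2\eta^2/4$. If $w>1/2-\eta$, then either $\iota\ge p\log(1/p)$, or (5) gives
$$\iota\ge\Big(\frac12-\eta\Big)p\log\frac{\kappa\varepsilon(1/2-\eta)}{p\log(1/p)}-\frac p{e\varepsilon}=\Big(\frac12-\eta-o(1)\Big)p\log\frac1p.$$
Letting $\eta\to0$ completes the proof. ∎

## IV. Three or More Arms

With $K\ge3$, the rewards admit a new explanation: arm $j$ never reached the agent, and a third arm produced the rewards attributed to it. The resulting loss persists as $\varepsilon\to1$. Put $M=K-1$.

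**Proposition 6:** If $K\ge3$ and all gaps equal Δ, then
$$T_\varepsilon^{-1/2}\le\frac{\Delta}{2\sqrt K}+\sqrt{c+p\log(1/p)}.$$

*Proof:* Let $n_a$ be the expected number of pulls of arm $a$, and let $n_0=\bar n-n_1$. We give two choices for Lemma 1, both with $\mathbb E[N']\le p\bar n$.

First, choose $j\ne1$ with $n_j\le n_0/M$. Take $\omega'=\omega$, and move $\mu_1$ and $\mu_j$ to their average with weights $n_1,n_j$. Then
$$Q\le\frac{\Delta^2/2}{1/n_1+M/n_0}.\tag{7}$$

Second, call a maximal interval of $\{0,\dots,\tau\}$ on which $B_t=1$ a *run*. A run *leads to $j$* if the next pulled arm is $j$. Choose $j\ne1$ so that the expected number of pulls in runs leading to $j$ is at most $n_1/M$. Obtain $\omega'$ by deleting all successes in these runs and all successes carrying arm $j$. If $B_0=j$, or if time 0 lies in one of these runs, start instead from an arm outside $\{1,j\}$.

The new path never visits $j$. It is at arm 1 exactly during the remaining runs, because the successes that begin and end those runs are kept. Set $\lambda_1=\lambda_j=\mu_1$, and give all other arms a common mean $x$. Then $2Q\le n_0(x-\mu_2)^2+(n_1/M)(\mu_1-x)^2$. The best $x$ gives
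$$Q\le\frac{\Delta^2/2}{1/n_0+M/n_1}.\tag{8}$$

The denominators in (7) and (8) have average $\frac K2(1/n_0+1/n_1)\ge2K/\bar n$. One of the two choices therefore has $Q\le\bar n\Delta^2/(4K)$. Apply Lemma 1 and let $\delta\to0$. ∎

### A. Chained Relays

We run relays one after another, varying the arm that precedes each arm $j$. A wrong instance must then alter the means of many arms in order to hide $j$.

> **Algorithm 2** Chained relays
>
> **Input:** $N\in\mathbb N$ and a word over $\{2,\dots,K\}$ containing every letter
> **for** each letter $i$ of the word, in order, **do**
> &emsp;Run RELAY$(i,\lceil4NH_i\rceil)$, called an *$i$-epoch*.
> **end for**

Let $k_i$ count the occurrences of $i$ in the word. If $\Delta_i\ge\Delta_j$, let $k_{ij}$ count the occurrences of $i$ immediately followed by $j$; otherwise put $k_{ij}=0$. With $i$ ranging over the arms outside $\{1,j\}$, define
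$$V_j=k_j+\min\Big\{\min_ik_i,\ \min_{z\in[0,1]^K}\sum_i\Big[\frac{k_i}2\Big(z_i^2+z_1^2\frac{H_i}{H_j}\Big)+k_{ij}\big(1-\max\{z_1,z_i\}\big)^2\Big]\Big\},\tag{9}$$
and let $V=\min_{j\ge2}V_j$.

**Lemma 7:** Every such word satisfies $\liminf_{\varepsilon\to1}\Gamma_\varepsilon\ge V/(4\sum_jk_jH_j)$.

*Proof:* Let $n\sim4N\sum_jk_jH_j$ be the length of the experiment, and fix $\xi\in(0,1)$. Constants in $O(\cdot)$ depend only on $\boldsymbol\mu$ and the word.

*Step 1: A typical event.* There is $\eta>0$, independent of ε, such that with probability tending to one as $N\to\infty$,
$$\Big|\sum_ta_tZ_t\Big|\le\xi\sqrt N\,\|a\|_2\quad\text{for all }a\in\mathbb R^n\text{ with at most }3\eta n\text{ changes of value}.\tag{10}$$
Indeed, there are at most $e^{nh(3\eta)}$ partitions of $\{1,\dots,n\}$ into $k=\lfloor3\eta n\rfloor+1$ intervals. For each, the projection of $Z$ onto piecewise constant sequences has squared norm $\chi_k^2$, and $\mathbb E[e^{\chi_k^2/4}]=2^{k/2}$. With probability tending to one, all these squared norms are at most $n(4h(3\eta)+6\eta)$. This is at most $\xi^2N$ for small η.

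Let Ω be the set of patterns with at most $\eta n$ successes. Fix $p<\eta$ so small that $P(\omega\notin\Omega)\le(ep/\eta)^{\eta n}\le e^{-NV}$. By Lemma 4 and the law of large numbers, the following also hold with $\mathbb P_{\boldsymbol\mu,b}$-probability tending to one:

- $\omega\in\Omega$ and $-\log P(\omega)\le2nh(\varepsilon)$;
- in every epoch, $\max_t|S_t|\le\xi\sqrt N$ and a success occurs within the first $\xi N$ steps.

Assume these events and (10). Fix any $\boldsymbol\lambda\in\mathrm{Alt}$ and $\omega'\in\Omega$, and put $g_t=\mu_{B_t}-\lambda_{B'_t}$. The *cost* of a set of times is $\frac1{2N}\sum g_t^2$ over that set.

*Step 2: The cost of an $i$-epoch.* Let $b'$ be the arm held under $\omega'$ just before the epoch. Up to an additive $O(\xi)$, we claim that the cost of the epoch is at least:

- (a) $1$, if $\omega'$ has no success in the epoch;
- (b) $1+\min\{1,\ \min_{a\in\{b',1,i\}}(\lambda_a-m_i)^2/d_i^2\}$, if $\lambda_i\ge\lambda_1$;
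- (c) $\min\{1,\ [(\lambda_1-\mu_1)^2+(\lambda_i-\mu_i)^2]/(2d_i^2)\}$, always.

Write $g_t=y_t-v_t$, with $y_t=\mu_{B_t}-m_i$ and $v_t=\lambda_{B'_t}-m_i$. We may assume that the cost is at most 2, so that $\|v\|_2=O(\sqrt N)$. The epoch has length at least $2N/d_i^2$, and $y_t=\pm d_i$ at all but $\xi N$ of its times. Let $I_0$ be the part before the first success of $\omega'$ in the epoch, and let $I_1$ be the rest.

On $I_0$, the sequence $v$ is constant, so $\sum_{I_0}v_tY_t\le O(\xi N)$. If $\lambda_i\ge\lambda_1$, the same bound holds on $I_1$ by (6). For either such interval $I$, the identity $y_t=Y_t-Z_t$ and (10) give
$$\sum_Ig_t^2\ge|I|d_i^2+\sum_Iv_t^2-O(\xi N).\tag{11}$$
This proves (a) and (b), and also (c) when $\lambda_i\ge\lambda_1$.

Suppose $\lambda_i<\lambda_1$. By (10) and the bound on $S_t$, we have $|\sum_{I_1}y_t|=O(\xi N)$. Hence each of the true means $\mu_1,\mu_i$ occurs at least $|I_1|/2-O(\xi N)$ times in $I_1$. On $I_1$ we have $B'_t\in\{1,i\}$. For all $a,a'\in\{1,i\}$,
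$$(\mu_1-\lambda_a)^2+(\mu_i-\lambda_{a'})^2\ge\min\{2d_i^2,\ (\mu_1-\lambda_1)^2+(\mu_i-\lambda_i)^2\}.$$
The first bound applies when $a=a'$. The second applies otherwise, because $\lambda_1>\lambda_i$. Together with (11) on $I_0$, this proves (c).

*Step 3: The total cost is at least $V-O(\xi)$.* We omit the $O(\xi)$ terms in this step. Choose $j\neq1$ with $\lambda_j\ge\lambda_1$. Let $z_1$ be $(\mu_1-\lambda_1)/d_j$ clipped to $[0,1]$. For $i\notin\{1,j\}$, let $z_i$ be $(\lambda_i-\mu_i)/d_i$ clipped to $[0,1]$, and put $\beta_i=\frac12(z_i^2+z_1^2H_i/H_j)$.

Each $j$-epoch costs at least 1 by (b). Each $i$-epoch costs at least $\min\{1,\beta_i\}$ by (c). If some $\beta_i\ge1$, the total is at least $k_i+k_j\ge V_j$.

Otherwise, consider an $i$-epoch followed by a $j$-epoch, with $\Delta_i\ge\Delta_j$. Put $z=\max\{z_1,z_i\}$. We show that the pair costs an additional $(1-z)^2$, and we may assume $z<1$.

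- If $\omega'$ has no success in the $i$-epoch, then (a) gives an excess of $1-\beta_i\ge1-z^2\ge(1-z)^2$.
- If it has one, the $j$-epoch starts from $b'\in\{1,i\}$. We have $\lambda_j\ge\lambda_1\ge m_j+(1-z)d_j$ and $\lambda_i\le\mu_1-(2-z)d_i\le m_j-(1-z)d_j$. So (b) gives an excess of $(1-z)^2$.

These pairs are disjoint, so the total cost is at least $V_j$.

*Step 4: The test.* The sequence $g$ changes value at most $2\eta n$ times. By (10) and Step 3, there is a constant $C$ such that
$$\log\frac{f_{\boldsymbol\mu,\omega}}{f_{\boldsymbol\lambda,\omega'}}\ge\frac12\|g\|_2^2-\xi\sqrt N\|g\|_2\ge\frac{1-\xi}2\|g\|_2^2-\frac{\xi N}2\ge N(V-C\xi).$$
Put $\Lambda=N(V-C\xi)-2nh(\varepsilon)$ and
$$G_n=\{f_{\boldsymbol\mu}\ge e^\Lambda f_{\boldsymbol\lambda,\omega'}\ \text{ for all }\boldsymbol\lambda\in\mathrm{Alt},\ \omega'\in\Omega\}.$$
Since $f_{\boldsymbol\mu}\ge P(\omega)f_{\boldsymbol\mu,\omega}$, we have $\mathbb P_{\boldsymbol\mu,b}(G_n)\to1$. For $\boldsymbol\lambda\in\mathrm{Alt}$, conditioning on the pattern gives $\mathbb P_{\boldsymbol\lambda,b}(G_n)\le e^{-\Lambda}+e^{-NV}\le2e^{-\Lambda}$. Apply (3), let $\varepsilon\to1$, and then let $\xi\to0$. ∎

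The quantity $V$ is continuous, nondecreasing, and homogeneous of degree one in the counts. Lemma 7 therefore also applies to limits of rescaled counts.

### B. Performance of Chained Relays

**Theorem 8:** For every $K\ge2$, the following hold.

1) If all gaps equal Δ, then
$$\lim_{\varepsilon\to1}T_\varepsilon=\frac{4K}{\Delta^2}=\frac{2K}{K+2\sqrt{K-1}}\,T^\star.$$

2) Every instance satisfies $\limsup_{\varepsilon\to1}T_\varepsilon\le2T^\star$. No constant smaller than 2 is valid for all $K$.

*Proof:* Theorem 5 covers $K=2$, so let $M\ge2$.

1) Repeat an Eulerian circuit of the complete directed graph on $\{2,\dots,K\}$. The rescaled counts tend to $k_i=M-1$ and $k_{ij}=1$. Each summand in (9) is at least
$$\min_z\Big[\frac{M-1}2z^2+(1-z)^2\Big]=\frac{M-1}{M+1}.$$
Thus $V\ge2M(M-1)/K$, while $4\sum_jk_jH_j=8M(M-1)/\Delta^2$. Lemmas 2 and 7 give $\limsup T_\varepsilon\le4K/\Delta^2$, and Proposition 6 gives the matching lower bound. Solving (1) gives $T^\star=2(1+\sqrt M)^2/\Delta^2$.

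2) Put $H=\sum_jH_j$ and $\rho=(\sum_jH_j^2)^{1/2}/H$, so that $M^{-1/2}\le\rho\le1$. For any feasible point of (1), put $u=\rho^2H/n_1\in(0,1)$. Jensen's inequality with weights $H_j/H$ gives
$$\sum_an_a\ge n_1+\sum_j\frac{H_j}{1-H_j/n_1}\ge H\Big(\frac{\rho^2}u+\frac1{1-u}\Big)\ge H(1+\rho)^2.$$
By Lemmas 2 and 7, it suffices to find counts with $V\ge2$ and $\sum_jk_jH_j\le H(1+\rho)^2$.

Let $s=\lceil2\sqrt M\rceil\ge3$, $r=s-2$, and $r_j=\min\{r,K-j\}$. For each $l=1,\dots,r$, list the arms $2,\dots,K$ by residue class modulo $l$, with each class in decreasing order. Concatenate these lists. Every arm occurs $r$ times, and $j+l$ immediately precedes $j$ for each $l\le r_j$.

By repeating this word and appending further letters, we obtain rescaled counts with $k_{j+l,j}\ge1/r$ for $l\le r_j$, and with any prescribed values $k_j\ge1$. We choose
$$k_j=2-r_j/s+2H_j/H.$$

To check that $V_j\ge2$, first note that $k_i+k_j\ge2$. Next, use
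$$(1-\max\{z_1,z_i\})^2\ge(1-z_i)^2-2z_1+z_1^2,\qquad\frac{z_i^2}2+\frac{(1-z_i)^2}r\ge\frac1s.$$
These show that the sum in (9) is at least
$$\frac{r_j}s+z_1^2\,\frac{H+H_j}{2H_j}-2z_1\ge\frac{r_j}s-\frac{2H_j}H=2-k_j.$$
Hence $V\ge2$.

Both $r_j$ and $H_j$ are nonincreasing in $j$, and the average of the $r_j$ is at least $r-r(r+1)/(2M)$. Chebyshev's sum inequality gives
$$\begin{aligned}\frac1H\sum_jk_jH_j&\le1+\frac2s+\frac{(s-1)(s-2)}{2Ms}+2\rho^2\\&=1+\frac2{\sqrt M}-\frac3{2M}+\frac{(s-2\sqrt M)^2+2}{2Ms}+2\rho^2\\&\le1+\frac2{\sqrt M}-\frac1M+2\rho^2\ \le\ (1+\rho)^2.\end{aligned}$$
The last step holds because $2x-x^2$ increases on $[0,1]$ and $\rho\ge M^{-1/2}$. Finally, the ratio in part 1 tends to 2 as $K\to\infty$, so the constant is optimal. ∎

For example, the instance plotted in [1, Fig. 1] has $K=5$ and $\Delta=2$. Its characteristic time is $4.5$ without erasures and tends to $5$ as $\varepsilon\to1$.

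## V. Discussion and Future Work

The non-monotonicity arises because the learner must transmit at every step. Suppose instead that it may stay silent, and that the agent treats silence as an erasure. Random silence then simulates any larger erasure probability. By Theorems 5 and 8, such a learner has characteristic time at most $2T^\star$ for *every* ε, and exactly $T^\star$ for two arms. In particular, with two arms, the option of silence strictly helps if and only if $\varepsilon>e^{-\Delta^2/8}$.

Our results take $\delta\to0$ before $\varepsilon\to1$. A transmission needs $1/p$ attempts on average, so the advantage of a worse channel may appear only at very small δ. The policy of Lemma 2 is also an existence construction. A practical version with finite-δ guarantees would be useful.

Three further questions remain open: the exact two-arm value of $T_\varepsilon$ above the threshold, the limit as $\varepsilon\to1$ for unequal gaps, and the threshold for three or more arms.
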